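\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}{Example}

\title{On a Feasible Direction that Links the Supporting Hyperplane
Algorithm to Kelley's Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Serrano, Schwarz, and Gleixner~\cite{SSG} proved that every cut of the
extended supporting hyperplane algorithm is a cut of Kelley's algorithm for
the gauge of the feasible region.
We obtain their theorem by differentiating the active constraints along one
explicit feasible direction.
The argument takes a few lines and relies on no cited result.
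It replaces their separate proofs of validity, separation, and the subgradient
property, and it covers convex and non-convex constraint functions at once.
We also shorten the proof of their characterization of supporting
linearizations.
\end{abstract}

\section{Introduction}

We consider mixed-integer convex programs
\begin{equation}\label{eq:micp}
  \min\{c^Tx : x\in C\cap(\ZZ^p\times\RR^{n-p})\},
\end{equation}
in which the convex set $C$ is described by finitely many differentiable
functions $g_j\colon\RR^n\to\RR$,
\begin{equation}\label{eq:rep}
  C=\{x\in\RR^n : g_j(x)\le0,\ j\in J\}.
\end{equation}
We write $f=\max_{j\in J}g_j$ and assume that $C$ has an interior point, which
we take to be the origin.

Two classical methods solve \eqref{eq:micp} by repeatedly cutting off the
optimum $\bar x\notin C$ of a relaxation with linear constraints.
Kelley's cutting plane algorithm (KCP)~\cite{Kelley} linearizes a violated
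convex constraint at $\bar x$.
The algorithm of Veinott~\cite{Veinott} and the \emph{extended supporting
hyperplane algorithm} (ESH) of Kronqvist et al.~\cite{KLW} linearize at the
point $\hat x$ where the segment from $0$ to $\bar x$ leaves $C$.
The main theorem of Serrano, Schwarz, and Gleixner~\cite[Theorem~9]{SSG} says
that KCP can produce every ESH cut, once $C$ is described by the single
constraint $\varphi_C(x)\le1$, where $\varphi_C$ is the gauge of $C$.

\begin{example}
  Let $C=\{x\in\RR^2 : x_1^2-x_2-1\le0\}$ and $\bar x=(2,0)$.
  With this description KCP adds the cut $4x_1-x_2\le5$, whereas ESH moves to
  $\hat x=(1,0)$ and adds $2x_1-x_2\le2$.
  The gauge is $\varphi_C(x)=\frac12\bigl(\sqrt{4x_1^2+x_2^2}-x_2\bigr)$.
  Linearizing $\varphi_C(x)\le1$ at $\bar x$ gives $x_1-\frac12x_2\le1$, which
  is the ESH cut.
\end{example}

Our contribution is a simpler proof of this theorem.
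It rests on the observation that, for every $x\in\RR^n$,
\[
  x-\varphi_C(x)\,\hat x\quad\text{is a feasible direction of $C$ at $\hat x$.}
\]
An active constraint has a nonpositive derivative along a feasible direction.
For this direction, that inequality is already the subgradient inequality of
$\varphi_C$ at $\bar x$, up to a scalar factor.
Substituting the gradient itself for $x$ shows that the factor is positive.

\paragraph{Overview of the paper.}
Section~\ref{sec:lit} compares our argument with earlier ones.
Section~\ref{sec:char} reproves the other theorem of~\cite{SSG} and is not
needed afterwards.
Section~\ref{sec:gauge} defines the gauge and the two kinds of cuts.
The main theorem is proved in Section~\ref{sec:main}.
Section~\ref{sec:general} discusses non-convex and non-differentiable
constraints, and Section~\ref{sec:end} concludes.

\paragraph{Notation and definitions.}
We write $\mathring S$ for the interior of a set $S$ and $\partial S$ for its
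boundary.
For a convex function $g$, we have $v\in\partial g(y)$ when the affine function
$\ell(x)=g(y)+v^T(x-y)$ satisfies $\ell\le g$ on $\RR^n$.
We then call $\ell$ a \emph{linearization} of $g$ at $y$.
A linear inequality is \emph{valid} for $S$ if it holds on $S$.
It \emph{supports} $S$ if it is also tight at a point of $\partial S$.
A vector $d$ is a \emph{feasible direction} of $S$ at $y$ if $y+td\in S$ for
all small $t>0$.

\section{Literature review}\label{sec:lit}

The proof in~\cite{SSG} has several stages.
It starts from the validity of the ESH cut and shows that the cut separates
$\bar x$ (Lemma~5), which allows it to be normalized.
The normalized vector is then shown to lie in $\partial\varphi_C(\hat x)$, with
separate arguments for points of positive and of zero gauge (Lemma~8).
Finally, it is carried to $\bar x$ by the invariance of $\partial\varphi_C$
along rays.
Non-convex constraint functions get a further argument (Proposition~10).

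The underlying relation between normal vectors and subgradients of the gauge
is well known, and we do not claim it.
It follows from polarity and the subdifferential formula for support
functions~\cite[Theorem~14.5 and Corollary~23.5.3]{Rock}.
The shortest direct derivation that we know is by Liu and
Grimmer~\cite[Appendix~A.2.6]{LG}, who compute the gauge of a supporting
half-space, compare it with $\varphi_C$, and rescale.
Renegar~\cite[Proposition~3.1]{Renegar} proves a conic counterpart by shifting
points along an interior direction until they reach the boundary of the cone.
His shift is the closest precedent that we know for our direction.

To reach the theorem by any of these routes, one must first know that the ESH
cut is valid and that its normal is nonzero.
The second fact is asserted without detail in~\cite{SSG}.
It needs an argument when several constraints are active, since nonzero
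vectors can have $0$ in their convex hull.
Our proof needs neither fact in advance: both come out of the same inequality
as the theorem.
The idea of differentiating active constraints along feasible directions, so
that only $C$ has to be convex, is taken from
Lasserre~\cite[Lemma~2.2]{Lasserre} and~\cite[Proposition~10]{SSG}.
What we add is the choice of the direction.

\section{Functions with supporting linearizations}\label{sec:char}

The following result is~\cite[Theorem~1]{SSG}.
There, the harder implication is proved by constructing and analyzing a
hyperplane in $\RR^{n+1}$ that supports the epigraph along a segment.
It is enough to linearize at the midpoint, a familiar device in convex
analysis.
We use that a finite convex function on $\RR^n$ is continuous and has a
subgradient at every point~\cite[Corollary~10.1.1 and Theorem~23.4]{Rock}.

\begin{thm}
  Let $g\colon\RR^n\to\RR$ be convex, let $S=\{x : g(x)\le0\}$ be nonempty,
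  and let $\bar x\notin S$.
  Then $g$ has a linearization $\ell$ at $\bar x$ for which $\ell(x)\le0$
  supports $S$ if and only if $g$ is affine on the segment $[x_0,\bar x]$ for
  some $x_0\in S$.
\end{thm}

\begin{proof}
  ($\Rightarrow$)
  Take $x_0\in\partial S\subseteq S$ with $\ell(x_0)=0$.
  Then $0=\ell(x_0)\le g(x_0)\le0$.
  The nonnegative convex function $g-\ell$ thus vanishes at $x_0$ and $\bar x$,
  and hence between them.

  ($\Leftarrow$)
  Let $\ell$ be a linearization of $g$ at the midpoint of $[x_0,\bar x]$.
  On this segment $g-\ell$ is affine, nonnegative, and zero at the midpoint, so
  it is zero throughout.
  In particular, $\ell$ is a linearization at $\bar x$.
  As $g(x_0)\le0<g(\bar x)$, there is $y\in[x_0,\bar x)$ with
  $\ell(y)=g(y)=0$.
  Since $g>0$ on $(y,\bar x]$, we have $y\in\partial S$.
\end{proof}

\section{The gauge function}\label{sec:gauge}

\begin{definition}
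  For a closed convex set $C$ with $0\in\mathring C$, the \emph{gauge} is
  $\varphi(x)=\varphi_C(x)=\inf\{t>0 : x\in tC\}$.
\end{definition}

We need only the textbook facts that make $\varphi(x)\le1$ a convex
description of $C$, and we include their proof for completeness.

\begin{prop}\label{prop:gauge}
  The gauge is finite, nonnegative, and sublinear (that is, positively
  homogeneous and subadditive), and $C=\{x : \varphi(x)\le1\}$.
\end{prop}

\begin{proof}
  Finiteness comes from $0\in\mathring C$, and subadditivity from
  $sC+tC\subseteq(s+t)C$ for $s,t>0$.
  Nonnegativity, homogeneity, and $\varphi\le1$ on $C$ hold by definition.
  If $\varphi(x)\le1$, then $x/s\in C$ for all $s>1$, because $C$ is convex and
  contains $0$.
  As $C$ is closed, $x\in C$.
\end{proof}

\subsection{The cuts of the two algorithms}

Let $\bar x\notin C$, so that $\varphi(\bar x)>1$.
Applied to the constraint $\varphi(x)\le1$, KCP may add any cut
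\begin{equation}\label{eq:kcp}
  \varphi(\bar x)+\alpha^T(x-\bar x)\le1,
  \qquad\alpha\in\partial\varphi(\bar x).
\end{equation}

Put $\hat x=\bar x/\varphi(\bar x)$.
Then $\varphi(\hat x)=1$, so $\hat x\in C$ and $s\hat x\notin C$ for $s>1$.
Thus $\hat x$ is the boundary point used by ESH.
By continuity $f(\hat x)=0$, so the active set
$J_0=\{j\in J : g_j(\hat x)=0\}$ is nonempty.
Write $w_j=\nabla g_j(\hat x)$.
An \emph{ESH cut} is an inequality
\begin{equation}\label{eq:esh}
  v^T(x-\hat x)\le0,
\end{equation}
where $v=w_j$ for some $j\in J_0$ or, when $f$ is convex, $v$ is any element of
$\partial f(\hat x)$.
In either case,
\begin{equation}\label{eq:v}
  v^Td\le\max_{j\in J_0}w_j^Td\qquad\text{for all }d\in\RR^n.
\end{equation}
Indeed, a subgradient satisfies
$t\,v^Td\le f(\hat x+td)=\max_{j\in J_0}g_j(\hat x+td)$ for small $t>0$, and we
divide by $t$ and let $t\to0$.

\section{Equivalence and convergence proofs}\label{sec:main}

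The next statement contains~\cite[Theorem~9]{SSG}, which assumes in addition
that every $g_j$ is convex and that no gradient vanishes anywhere on
$\partial C$.
The set $C$ may be unbounded.

\begin{thm}\label{thm:main}
  Let $C$ be a convex set given by \eqref{eq:rep}, with $0\in\mathring C$.
  Let $\bar x\notin C$, and suppose that $w_j\neq0$ for all $j\in J_0$.
  Then every ESH cut \eqref{eq:esh} is a positive multiple of a KCP
  cut~\eqref{eq:kcp}.
\end{thm}

\begin{proof}
  Let $x\in\RR^n$ and $d=x-\varphi(x)\hat x$.
  For $t>0$ with $t\varphi(x)\le1$, sublinearity gives
  \[
    \varphi(\hat x+td)\le\bigl(1-t\varphi(x)\bigr)\varphi(\hat x)+t\varphi(x)=1.
  \]
  So $d$ is a feasible direction at $\hat x$, and each active constraint has
  derivative $w_j^Td\le0$.
  That is,
  \begin{equation}\label{eq:key}
    w_j^Tx\le\varphi(x)\,w_j^T\hat x\qquad\text{for all }x\in\RR^n,\ j\in J_0.
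  \end{equation}
  Taking $x=w_j\neq0$ shows that $w_j^T\hat x>0$.
  Now \eqref{eq:v}, applied to $-\hat x$ and to $d$, yields $v^T\hat x>0$ and
  $v^Tx\le\varphi(x)\,v^T\hat x$.
  The vector $\alpha=v/(v^T\hat x)$ satisfies $\alpha^T\bar x=\varphi(\bar x)$,
  because $\bar x=\varphi(\bar x)\hat x$.
  Therefore
  \begin{equation}\label{eq:final}
    \varphi(\bar x)+\alpha^T(x-\bar x)=\alpha^Tx\le\varphi(x)
    \qquad\text{for all }x\in\RR^n.
  \end{equation}
  Hence $\alpha\in\partial\varphi(\bar x)$, and its KCP cut is $\alpha^Tx\le1$,
  which is \eqref{eq:esh} divided by $v^T\hat x$.
\end{proof}

As observed in~\cite{SSG}, ESH therefore inherits the convergence of KCP.
To keep the paper self-contained, we write out Kelley's compactness
argument~\cite{Kelley} for the gauge.
Let $X$ be a compact set that meets $C$, for instance
$[l,u]\cap(\ZZ^p\times\RR^{n-p})$ for variable bounds $l,u$.
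In iteration $k$, ESH finds a minimizer $x^k$ of $c^Tx$ over the points of $X$
that satisfy all earlier cuts.
It stops if $x^k\in C$, and otherwise adds an ESH cut for $x^k$.

\begin{corollary}\label{cor:conv}
  Let $C$ be as in Theorem~\ref{thm:main}, and suppose that the active
  constraints have nonzero gradients at every point of $\partial C$.
  Then either ESH stops at a minimizer of $c^Tx$ over $X\cap C$, or every
  accumulation point of its iterates is such a minimizer.
\end{corollary}

\begin{proof}
  Write the $k$th cut as $\alpha_k^Tx\le1$.
  By \eqref{eq:final} the cuts are valid for $C$, so $c^Tx^k$ never exceeds the
  optimal value.
  This settles the case in which ESH stops.
  Otherwise, for $k<m$, the point $x^m$ satisfies the $k$th cut, and
  \eqref{eq:final} gives
  \[
    \varphi(x^k)=\alpha_k^Tx^k\le1+\alpha_k^T(x^k-x^m)\le1+\varphi(x^k-x^m).
  \]
  Let $k,m\to\infty$ along a subsequence converging to $x^*\in X$.
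  The finite convex function $\varphi$ is continuous, so $\varphi(x^*)\le1$.
  Thus $x^*$ is feasible, and hence optimal.
\end{proof}

\section{Convex programs with general constraint functions}
\label{sec:general}

The proof of Theorem~\ref{thm:main} does not use convexity of the $g_j$, so
non-convex representations need no further work.
By \eqref{eq:final} and the definition of $\alpha$,
\[
  \alpha^Tx\le\varphi(x)\le1\ \text{ on }C,\qquad
  \alpha^T\hat x=1,\qquad
  \alpha^T\bar x=\varphi(\bar x)>1.
\]
The cut is thus valid, supports $C$, and separates $\bar x$.
This recovers Propositions~7 and~10 of~\cite{SSG}.

\begin{remark}
  The journal version of~\cite{SSG} also admits a class of non-differentiable
  functions.
  Our direction depends only on $C$, so it applies to any description of a
  closed convex set with $0\in\mathring C$.
  Suppose that the description supplies a vector $w\neq0$ with $w^Td\le0$ for
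  every feasible direction $d$ at $\hat x$, as the normal of any nontrivial
  valid cut through $\hat x$ does.
  With $w$ in place of both $w_j$ and $v$, the proofs of
  Theorem~\ref{thm:main} and Corollary~\ref{cor:conv} go through unchanged.
\end{remark}

\section{Concluding remarks}\label{sec:end}

The theorem of Serrano, Schwarz, and Gleixner reduces to the first-order
condition~\eqref{eq:key} along the direction $x-\varphi_C(x)\hat x$.
At a general point $x$, this inequality is the subgradient inequality of the
gauge.
At $x=w_j$ it shows that the cut can be normalized.
On $C$ it gives validity, and its tightness at $\bar x$ gives separation.
Neither polarity, nor the gauge of an auxiliary half-space, nor a special
treatment of the zeros of the gauge is required.

\end{document}
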